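# When Are Well-Founded Answers the Consistent Answers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistent answers to a query are those that hold in every repair of an inconsistent database. They can be approximated from below by evaluating the query on the *core*, the set of literals shared by all repairs. For binary integrity constraints, this is what the well-founded semantics of the repair programs of Arenas, Bertossi and Chomicki computes, once implied unary constraints are made explicit. We ask whether one can tell, from the constraints and the query alone, that the approximation is exact on every database.

For binary constraints and any first-order query, we show that if some consistent answer is missed, then on some database an answer is missed that follows from a single case distinction. From this we derive that exactness is decidable for safe binary constraints and safe existential queries with comparisons over the rationals. The problem is coNEXPTIME-complete, and $\Pi^P_2$-complete for bounded arity. With three literals per constraint it is undecidable, already for denial constraints and a fixed conjunctive query with two atoms. For cardinality-based repairs it is undecidable already for binary constraints.

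## 1 Introduction

A database that violates its integrity constraints (ICs) can usually be repaired in many ways. Arenas et al. (1999) call an answer *consistent* if every minimal repair returns it. Computing these answers is coNP-hard even for keys and conjunctive queries (Chomicki and Marcinkowski, 2005), so cheaper approximations are needed.

Arenas, Bertossi and Chomicki (2003), cited below as ABC, specify the repairs as the answer sets of a disjunctive program. They propose its well-founded interpretation as a polynomial-time approximation. They prove that this interpretation equals the core for functional dependencies and unary ICs, and they ask for other such classes of constraints. They also observe that the equality can fail once a query program is added. If the first attribute of $P$ is a key, then $\exists y\,P(a,y)$ is consistently true in $\{P(a,b),P(a,c)\}$, but its well-founded value is undefined.

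The same approximation is now known as the IAR semantics (Lembo et al., 2010), and variants of it serve as a first pass before a solver is called (Bienvenu et al., 2026). One would like to know in advance when that first pass is all that is needed:

> Given the constraints and the query, can we decide whether the well-founded answers are the consistent answers on every database?

To our knowledge this problem has not been studied. A counterexample may have exponentially many repairs, each satisfying the query for a different reason. Removing tuples from it may create new repairs and may also enlarge the core, so there is no evident bound on its size. We show that a bound exists for safe constraints with at most two database literals, the *binary* ICs (BICs) on which ABC concentrate, and safe existential queries. No computable bound exists for three literals.

We obtain the following results. (1) For BICs that include their unary consequences, the well-founded interpretation is the core. (2) For BICs and arbitrary first-order queries, inexactness is always witnessed by one case distinction on one tuple. (3) For safe BICs and safe existential queries with comparisons, exactness is decidable, and we determine its complexity. (4) For binary denial constraints and unions of conjunctive queries with $k$ atoms each, it suffices to inspect databases with at most $2k+2$ tuples and three repairs. (5) For cardinality-based repairs, exactness is undecidable for safe BICs and safe existential queries. (6) For ternary denial constraints, it is undecidable for a fixed conjunctive query with two atoms, while one atom gives a decidable problem.

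Section 2 defines the problem and Section 3 illustrates it. Section 4 analyzes BICs, and Section 5 gives the decision procedures. Sections 6 and 7 contain the undecidability results. Section 8 discusses open issues and related work. The proofs are in the appendix.

## 2 Consistent Answers and the Core

We fix an infinite domain with built-in predicates, including equality. A set $IC$ of constraints is a finite set of universally closed formulas
$$L_1\vee\dots\vee L_n\vee\varphi ,$$
where $n\ge1$, the $L_i$ are database literals, and $\varphi$ is a quantifier-free formula over the built-ins. A constraint is *unary* if $n=1$, *binary* if $n\le2$, and *ternary* if $n\le3$. It is *safe* if each of its variables occurs in a negative $L_i$. A *denial constraint* is a safe constraint in which all $L_i$ are negative. Functional dependencies, full inclusion dependencies and range constraints are safe BICs.

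An *instance* $r$ is a set of ground atoms over a finite declared domain $D$, which contains the constants of $IC$ and of the query. Quantifiers range over $D$. We assume that $IC$ is satisfiable over every such $D$. A *repair* of $r$ is a model of $IC$ over $D$ whose symmetric difference with $r$ is minimal under inclusion. A tuple $\bar t$ is a *consistent answer* to $Q$ if $Q(\bar t)$ holds in every repair.

Let $L(r)$ be the set of ground database literals true in $r$, and let $\bar\ell$ be the complement of the literal $\ell$.

**Definition 1.** $Core(r)$ is the set of ground database literals true in all repairs of $r$. If $\ell$ holds in some repair, then $Core(r\mid\ell)$ is the set of those true in all repairs that satisfy $\ell$. □

Queries are evaluated on a set $C$ of literals in Kleene's three-valued logic. That is, $C\Vdash Q(\bar t)$ if the negation normal form of $Q(\bar t)$ is true when each database literal is read as "this literal belongs to $C$". The relation has two properties:

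- **(E1)** It is preserved when $C$ grows.
- **(E2)** $L(s)\Vdash Q(\bar t)$ iff $s\models Q(\bar t)$.

Hence $Core(r)\Vdash Q(\bar t)$ implies that $\bar t$ is a consistent answer.

**Definition 2.** A *gap* is a pair $(r,\bar t)$ such that $\bar t$ is a consistent answer to $Q$ in $r$, but $Core(r)\not\Vdash Q(\bar t)$. The query $Q$ is *exact* for $IC$ if there is no gap over any declared domain. A gap is *simple* if some ground atom $p$, true in one repair and false in another, satisfies
$$Core(r\mid p)\Vdash Q(\bar t)\quad\text{and}\quad Core(r\mid\neg p)\Vdash Q(\bar t).\qquad\square$$

## 3 Exactness: An Example

**Example 1.** The tables $Emp(Name,SSN)$ and $Reg(Name,SSN)$ both have the key $Name$. The query
$$Q:\ \exists x\,\exists y\,(Emp(x,y)\wedge Reg(x,y))$$
asks whether they agree on some person. If a name is involved in a conflict, a repair can make the tables disagree on it, independently of all other names. So $Q$ is exact.

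Now declare $SSN$ a second key of $Emp$, and take
$$Emp=\{(ann,1),(ann,3),(bob,3),(bob,2)\},\qquad Reg=\{(ann,1),(bob,2)\}.$$
The conflicts in $Emp$ form a path, and its three repaired versions are
$$\{(ann,1),(bob,2)\},\qquad\{(ann,1),(bob,3)\},\qquad\{(ann,3),(bob,2)\}.$$
Each satisfies $Q$, but the core contains no $Emp$ tuple. This gap is simple: if $Emp(ann,1)$ is kept it witnesses $Q$, and otherwise $Emp(bob,2)$ does. Note that the gap uses two tuples that take part in no match of the query. □

## 4 Exactness for Binary Integrity Constraints

In this section $IC$ is any set of BICs.

### 4.1 The conflict graph

Let $\Phi$ be the set of ground instances of $IC$ over $D$, with the built-ins evaluated. Let $B$ be the set of literals entailed by $\Phi$.

**Definition 3.** The vertices of the *conflict graph* $G(r)$ are the literals $\ell\in L(r)$ with $\bar\ell\notin B$. Two vertices $\ell,m$ are adjacent if $\Phi\models\bar\ell\vee\bar m$. We write $N(\ell)$ for the set of neighbors of $\ell$. □

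The graph has no loops. Its negative vertices account for insertions.

**Lemma 1.** The map $s\mapsto L(s)\cap L(r)$ is a bijection from the repairs of $r$ to the maximal independent sets of $G(r)$. For every vertex $u$ and every non-isolated vertex $z$,
$$\begin{aligned}
Core(r)&=(B\setminus L(r))\cup\{w: N(w)=\emptyset\},\\
Core(r\mid u)&=(B\setminus L(r))\cup\{w:N(w)\subseteq N(u)\}\cup\{\bar w:w\in N(u)\},\\
Core(r\mid\bar z)&=\textstyle\bigcap_{u\in N(z)}Core(r\mid u),
\end{aligned}$$
where $w$ ranges over vertices. □

### 4.2 The well-founded interpretation

Write $\ell'$ for the program atom saying that $\ell$ holds in the repair. Once the database facts and built-ins are evaluated, the ground repair program $\Pi(r)$ of ABC consists of these rules:

1. *Triggering:* $\ell'\vee m'\leftarrow$, for each clause $\ell\vee m$ of $\Phi$ that $r$ violates.
2. *Stabilizing:* $\ell'\leftarrow\bar m'$ and $m'\leftarrow\bar\ell'$, for each clause $\ell\vee m$ of $\Phi$. A unit clause $\ell$ gives the fact $\ell'$, as in Example 6 of ABC.
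3. *Persistence:* $\ell'\leftarrow not\ \bar\ell'$, for each $\ell\in L(r)$.

Call $IC$ *unit-complete* if, over every $D$, each literal in $B$ is a ground instance of one of its unary constraints.

**Proposition 1.** (a) If $IC$ is a unit-complete set of BICs, then the well-founded interpretation of $\Pi(r)$ makes $\ell'$ true iff $\ell\in Core(r)$, and false iff $\bar\ell\in Core(r)$.

(b) Every set of safe BICs can effectively be made unit-complete by adding finitely many implied safe unary constraints. □

For instance, ABC's counterexample $\{q\vee r,\ s\vee\neg q,\ s\vee\neg r\}$ disappears when the implied constraint $s$ is added.

The usual program for a first-order query is non-recursive and has one predicate per subformula. The well-founded semantics makes one of its atoms true when some body is true, and false when all bodies are false. This is Kleene's evaluation. So for unit-complete BICs, $Q$ is exact precisely when its well-founded answers are always its consistent answers.

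### 4.3 One case distinction suffices

We will move from one instance to another by carrying out part of a repair. Done carelessly, this creates new violations, so the order of the changes matters.

Call a set $Z$ of vertices *upward closed* if $z\in Z$ and $N(z)\subseteq N(w)$ imply $w\in Z$. Every set $N(v)$ is upward closed. Let $r^Z$ be obtained from $r$ by making the literals in $Z$ false.

**Lemma 2.** Let $v$ be a vertex and let $Z\subseteq N(v)$ be upward closed. Then $G(r^Z)$ consists of $G(r)-Z$ and the isolated vertices $\bar z$, for $z\in Z$. In particular, the repairs of $r^{N(v)}$ are exactly the repairs of $r$ that satisfy $v$. □

**Theorem 1.** Let $IC$ be a set of BICs and $Q$ a first-order query. If $(r,\bar t)$ is a gap, then there is a simple gap $(r^*,\bar t)$ over the same declared domain. □

Thus, if one case distinction never improves on the core, no amount of reasoning by cases does. The proof uses only (E1) and (E2). It therefore applies also to positive Datalog queries evaluated on the atoms of the core.

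## 5 Deciding Exactness

Some restriction on queries is necessary. Let $P$ have a key as in the introduction, and let $\chi$ be a relational sentence not mentioning $P$. Then $\exists x\exists y\,P(x,y)\vee\neg\chi$ has a gap iff $\chi$ has a finite model with at least two elements, which is undecidable by Trakhtenbrot's theorem.

### 5.1 Small gaps

**Definition 4.** A *safe existential query* is a disjunction of formulas $\exists\bar y\,(F_1\wedge\dots\wedge F_k\wedge\psi)$. Here the $F_i$ are database atoms that together contain all of $\bar y$, and $\psi$ is any quantifier-free formula. The query is *positive* if each $\psi$ mentions only built-ins. □

This class contains all unions of conjunctive queries with safe negation and comparisons.

**Theorem 2.** Let $IC$ be a set of safe BICs and $Q$ a safe existential query. Suppose that they contain $c$ constants, that tables have arity at most $a$, and that $Q$ has $f$ free variables and at most $m$ quantified variables per disjunct. Put $n=c+f+2m+a$, and let $\kappa$ be the number of ground atoms over $n$ elements. If $Q$ is not exact, then it has a simple gap with at most $2\kappa$ tuples and $|D|\le n+a\kappa$. □

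**Theorem 3.** Consider the problem of deciding whether a safe existential query is exact for a set of safe BICs.

(a) It is decidable whenever satisfiability of quantifier-free built-in formulas is decidable.

(b) For the built-ins $=$ and $<$ over the rationals, it is coNEXPTIME-complete. It is $\Pi^P_2$-complete for every fixed arity bound $a\ge2$. The lower bounds hold when $IC$ is a single key. □

### 5.2 Denial constraints and keys

For denial constraints and positive queries, nothing more complicated than Example 1 is needed.

**Proposition 2.** Let $IC$ consist of binary denial constraints, and let $Q$ be a positive safe existential query with at most $k$ database atoms per disjunct. If $Q$ is not exact, then it has a gap with at most $2k+2$ tuples and at most three repairs. □

This also covers DL-Lite$_R$ ontologies. There, consistency is expressed by computable binary denial constraints, and a union of conjunctive queries can be rewritten into another one over the data (Calvanese et al., 2007). So it is decidable whether the IAR answers and the consistent answers to such a query agree on all ABoxes.

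For primary keys and queries without self-joins there is an explicit criterion. Let $vars(F)$ be the set of variables of an atom $F$, and let $key(F)$ be the set of those in key positions.

**Proposition 3.** Let $IC$ consist of one key per table. Let $Q(\bar x)$ be a conjunctive query without built-ins in which no table occurs twice. Then $Q$ is exact iff, for every atom $F$ of $Q$, the dependency $key(F)\cup\bar x\to vars(F)$ follows from the dependencies $key(F')\to vars(F')$ of the other atoms $F'$. □

## 6 Cardinality-Based Repairs

ABC also consider *Dalal repairs* (Dalal, 1988), which minimize the number of changed tuples. Cores, gaps and exactness can be defined for them just as in Section 2. Under this semantics a choice can propagate along an arbitrarily long chain of conflicts, and decidability is lost.

**Theorem 4.** For Dalal repairs, exactness is undecidable for positive safe existential queries and safe BICs, with equality and inequality as the only built-ins and with constants allowed. One full inclusion dependency and one binary denial constraint suffice. □

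## 7 Constraints with More Literals

We return to repairs that are minimal under inclusion. With three literals, a denial constraint can make two tuples demand the presence of a third one.

Let $P$ and $R$ be tables of the same arity, and let $u,v,w$ range over tuples. Let $\alpha(u,v,w)$ be a built-in formula that is symmetric in $u$ and $v$. The set $IC_\alpha$ consists of
$$\neg P(u)\vee\neg P(v)\vee\neg P(w)\vee u=v\vee u=w\vee v=w,$$
$$\neg P(u)\vee\neg P(v)\vee\neg R(w)\vee u=v\vee\alpha(u,v,w),$$
and the two constraints obtained by exchanging $P$ and $R$. The query is
$$Q_0:\ \exists u\,\exists w\,(P(u)\wedge R(w)).$$
Call an instance *closed* if, for any two distinct tuples $u,v$ in one table, the other table has a tuple $w$ with $\alpha(u,v,w)$.

**Lemma 3.** Under $IC_\alpha$, the query $Q_0$ holds in all repairs of $r$ iff $r$ is closed and both tables are non-empty. □

The difficulty is to choose $\alpha$ so that no small instance becomes a gap by accident. We do this with a tournament on seven vertices.

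**Theorem 5.** It is undecidable whether the fixed query $Q_0$ is exact for a given set of four ternary denial constraints over two tables of arity 8. The only built-ins needed are equality and inequality, with constants. For the constraints used in the reduction, the well-founded interpretation of ABC's program for universal ICs is the core. □

By Theorem 3, three literals cannot be lowered to two. The next proposition shows that two query atoms cannot be lowered to one.

**Proposition 4.** Let $IC$ consist of denial constraints with at most $m$ database literals each. Let $Q$ be a positive safe existential query with one database atom per disjunct. If $Q$ is not exact, then it has a gap with at most $m^2$ tuples. Hence exactness is decidable under the assumption of Theorem 3(a). □

## 8 Conclusions

For safe binary constraints and safe existential queries with comparisons, one can decide before seeing any data whether the well-founded semantics will suffice. One more literal per constraint, or a change to cardinality-based repairs, makes exactness undecidable.

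Several issues remain open: (a) the precise complexity for a single conjunctive query under functional dependencies; (b) whether Theorems 4 and 5 hold without inequalities; (c) whether exactness is decidable, for BICs, for stronger approximations such as a fixed number of case distinctions or the $k$-support semantics of Bienvenu and Rosati (2013).

The closest earlier results give sufficient conditions for whole classes. Proposition 5 of ABC identifies the well-founded interpretation with the core for functional dependencies and unary ICs, and Caniupán (2007) continues this study for other repair programs. Marconi and Rosati (2024) note that, for deletion repairs, IAR and consistent answers agree for ground atoms and for linear dependencies. Our results concern the decision problem for a given query and given constraints.

Some of our tools are borrowed. Conflict graphs and hypergraphs are standard (Chomicki and Marcinkowski, 2005). They were extended to universal constraints by Staworko and Chomicki (2010) and Bienvenu and Bourgaux (2023), and Lemma 1 is the binary case of that representation. Theorem 1 is an analog, for spaces of repairs, of the consensus theorem of Blake and Quine, by which a disjunctive normal form closed under consensus contains all its prime implicants (Quine, 1955). The closure in Proposition 3 is the one used in the attack graphs of Koutris and Wijsen (2017). The proof of Theorem 4 uses the lattice of maximum independent sets of a bipartite graph (Dulmage and Mendelsohn, 1958). The tournament in the proof of Theorem 5 is the classical solution of Schütte's problem for pairs (Erdős, 1963).

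## Appendix: Proofs

We often suppress the answer tuple $\bar t$. A literal is *over* a set $A$ if all its arguments lie in $A$.

*Proof of Lemma 1.* The models of $\Phi$ are closed under taking the majority of three, because clauses have at most two literals. So a minimal set of literals inconsistent with $\Phi$ has at most two members. Otherwise, omit each of three members in turn and take the majority of the three resulting models.

Hence the subsets of $L(r)$ consistent with $\Phi$ are the independent sets of $G(r)$. A model $s$ is a repair iff $L(s)\cap L(r)$ is maximal among them, and this set determines $s$.

In any graph, every vertex lies in some maximal independent set, and only the isolated vertices lie in all of them. This gives the first formula. The maximal independent sets containing $u$ are those of $G(r)-N(u)$, which gives the second. A maximal independent set omits $z$ iff it meets $N(z)$, which gives the third. □

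*Proof of Proposition 1.* (a) We use the definitions of Leone et al. (1997). A set $X$ of atoms is *unfounded* if every rule with a head atom in $X$ has a false body, a positive body atom in $X$, or a true head atom outside $X$. The well-founded interpretation makes unfounded atoms false. Its true atoms lie in every answer set, and its false atoms in none. Every repair is represented by an answer set (ABC, Theorem 1), so both "only if" directions follow.

By unit-completeness, $\ell'$ is true for all $\ell\in B$. We claim that $X=\{\bar\ell':\ell\in Core(r)\}$ is then unfounded. Let $\ell\in Core(r)$. There is no unit clause $\bar\ell$, and for every clause $\bar\ell\vee m$ we have $m\in Core(r)$. Consider the rules with $\bar\ell'$ in the head.

- A stabilizing rule $\bar\ell'\leftarrow\bar m'$ has its body in $X$.
- For a triggering rule $\bar\ell'\vee m'$ we have $m\in Core(r)\setminus L(r)\subseteq B$. So $m'$ is true and lies outside $X$.
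- For a persistence rule $\bar\ell'\leftarrow not\ \ell'$ we have $\ell\in Core(r)\setminus L(r)\subseteq B$. So its body is false.

Thus all atoms in $X$ are false. Persistence now makes $\ell'$ true for $\ell\in Core(r)\cap L(r)$, and the rest of the core lies in $B$.

(b) Safe constraints have the following property.

**(R)** Let $A\subseteq D$ contain the constants. The atoms over $A$ of a model over $D$ form a model over $A$, and every model over $A$ is a model over $D$.

Indeed, a ground instance that uses a value outside $A$ contains a negative literal with that value.

By (R), entailed positive literals contain only constants. Also, whether a literal on $p(\bar a)$ is entailed depends only on the ground constraints over $\bar a$ and the constants. These are determined by the truth values of finitely many built-in atoms. Enumerating the truth values gives a quantifier-free formula $\psi_p(\bar x)$ that defines the entailed literals $\neg p(\bar a)$. Add the constraint $\neg p(\bar x)\vee\neg\psi_p(\bar x)$ for each $p$. Treat the finitely many positive literals over the constants in the same way. □

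*Proof of Lemma 2.* A model satisfying $v$ satisfies $\bar z$ for all $z\in Z$. So these literals are pairwise non-adjacent vertices of $G(r^Z)$. The other vertices are those of $G(r)-Z$, with the same adjacencies.

Suppose $\bar z$ is adjacent to a vertex $w$ of $G(r)-Z$. Then $\Phi\models w\to z$, so $N(z)\subseteq N(w)$ in $G(r)$. Upward closure gives $w\in Z$, a contradiction.

The last claim follows from Lemma 1, because the maximal independent sets of $G(r)-N(v)$ are those of $G(r)$ that contain $v$. □

*Proof of Theorem 1.* Among the gaps with the given $D$ and $\bar t$, choose $r$ with the fewest repairs. Neighborhoods refer to $G(r)$. By (E2), $r$ has at least two repairs, so $G(r)$ has an edge.

For every non-isolated vertex $z$, the repairs of $r^{N(z)}$ form a proper subset of those of $r$, by Lemma 2. They all satisfy $Q$, and $r^{N(z)}$ is not a gap. Therefore
$$Core(r\mid z)=Core(r^{N(z)})\Vdash Q. \tag{1}$$

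Fix a non-isolated vertex $v$. Partition $N(v)$ into classes $Z_1,\dots,Z_h$ of vertices with equal neighborhoods, listed by non-increasing size of the neighborhood. Every union $Z_1\cup\dots\cup Z_i$ is upward closed. Put $r_i=r^{Z_1\cup\dots\cup Z_i}$.

We have $Core(r_0)\not\Vdash Q$, and $Core(r_h)\Vdash Q$ by (1). So there is an $i$ with
$$Core(r_{i-1})\not\Vdash Q\quad\text{and}\quad Core(r_i)\Vdash Q.$$
Let $r^*=r_{i-1}$ and $Z=Z_1\cup\dots\cup Z_{i-1}$, and pick $z\in Z_i$. The edge between $z$ and $v$ survives in $G(r^*)$. So $z$ is true in one repair of $r^*$ and false in another.

(I) *$Core(r\mid z)\subseteq Core(r^*\mid z)$.* We use the second formula of Lemma 1. The literals in $B$, and the literals $\bar w$ with $w\in N(z)$, hold in every model that satisfies $z$. Suppose $N(w)\subseteq N(z)$. Then $w\notin Z$, because $Z$ is upward closed and $z\notin Z$. By Lemma 2, the neighborhoods of $w$ and $z$ in $G(r^*)$ are $N(w)\setminus Z\subseteq N(z)\setminus Z$. Hence $w\in Core(r^*\mid z)$.

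(II) *$Core(r_i)\subseteq Core(r^*\mid\bar z)$.* The vertices in $Z_i$ have equal neighborhoods in $G(r^*)$. So a maximal independent set that omits $z$ omits all of $Z_i$, and it is then maximal in $G(r^*)-Z_i$. By Lemma 2, the corresponding repair of $r^*$ is also a repair of $r_i$.

By (1) and (E1), $Q$ is true on both conditional cores. So $r^*$ is a simple gap. □

*Proof of Theorem 2.* Take a simple gap $(r,\bar t)$, and let $z\in L(r)$ be the literal on the distinguished atom. For each of $Core(r\mid z)$ and $Core(r\mid\bar z)$, fix a disjunct and a valuation that make $Q(\bar t)$ true. Let $A$ consist of the constants, the entries of $\bar t$, the values of the two valuations, and the arguments of $z$. Then $|A|\le n$.

For each non-isolated vertex $w$ over $A$, choose a neighbor $w^+$. Let $r_1\subseteq r$ consist of the tuples of $r$ over $A$ and those $w^+$ that are positive. It has at most $2\kappa$ tuples. We keep $D$ for the moment, and write $N_1$ for neighborhoods in $G(r_1)$.

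The two graphs have the same vertices over $A$. By (R), each such vertex $w$ holds in a model that has only atoms over $A$. So in both graphs all negative neighbors of $w$ are over $A$. Consequently, $N_1(w)$ consists of those members of $N(w)$ that are vertices of $G(r_1)$. It contains $w^+$ whenever $N(w)\ne\emptyset$.

(I) *$Core(r_1)\not\Vdash Q$.* By Lemma 1 and the preceding paragraph, $Core(r_1)$ and $Core(r)$ contain the same literals over $A$. Moreover, every positive literal of $Core(r_1)$ is over $A$. This holds for the members of $B$ by (R), and each tuple $w^+$ is non-isolated in $G(r_1)$. As $Q$ is safe, a valuation that makes it true on $Core(r_1)$ takes its values in $A$. It would then make $Q$ true on $Core(r)$.

(II) *The case distinction survives.* The vertex $z$ is non-isolated in $G(r_1)$. Let $u\in\{z\}\cup N_1(z)$, which is a vertex of both graphs. If $w$ is over $A$ and $N(w)\subseteq N(u)$, then $N_1(w)\subseteq N_1(u)$. By Lemma 1, every literal of $Core(r\mid u)$ over $A$ therefore lies in $Core(r_1\mid u)$. Since $N_1(z)\subseteq N(z)$, every literal of $Core(r\mid\bar z)$ over $A$ lies in $Core(r_1\mid\bar z)$. So both valuations still work.

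Finally, shrink $D$ to $A$ together with the values in $r_1$. By (R) and minimality, no repair contains any other value, and the repairs are unchanged. The evaluation of the safe query $Q$ is unchanged as well. □

*Proof of Theorem 3.* (a) By Theorem 2, only domains of bounded size matter. On such a domain, the existence of a gap depends only on the truth values of finitely many built-in atoms. Enumerate the satisfiable assignments of truth values, and test all instances.

(b) *Upper bounds.* Guess the order type of $D$ relative to the constants, an instance within the bounds of Theorem 2, the tuple $\bar t$, the distinguished atom, and two valuations. A safe BIC has at most $|D|^{2a}$ ground instances. Compute the conflict graph by 2-SAT tests and the three cores by Lemma 1, and check the two valuations. It remains to check that no valuation makes $Q$ true on the core. For fixed $a$, this is a $\Sigma^P_2$ computation. In general it takes nondeterministic exponential time.

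*Lower bounds.* Let $\chi=\forall\bar y\,\psi$, where $\psi$ is quantifier-free, has no equality or function symbols, and has its constants among $c_1,\dots,c_n$, with $n\ge2$. Such a sentence is satisfiable iff it has a model whose elements are these constants. Let $P$ and $U$ be new tables, and let $IC$ make the first attribute of $P$ a key. Let $Q$ be
$$\exists y\Big(P(c_1,y)\wedge\bigwedge_iU(c_i)\Big)\ \vee\ \exists\bar y\Big(\bigwedge_jU(y_j)\wedge\neg\psi\Big).$$

If $\chi$ is unsatisfiable, the first disjunct implies the second. The second mentions only unconstrained tables, on which the core agrees with $L(r)$. So $Q$ is exact. If $\chi$ is satisfiable, take a model on the constants and add all $U(c_i)$, $P(c_1,c_1)$ and $P(c_1,c_2)$. The result is a gap.

Satisfiability of such sentences is NEXPTIME-complete (Lewis, 1980). With a single unary predicate $T$ it is still $\Sigma^P_2$-hard. Indeed, a quantified Boolean formula $\exists\bar p\,\forall\bar q\,\beta$ is true iff
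$$\forall\bar y\,\big(T(c_1)\wedge\neg T(c_2)\wedge\beta[p_i:=T(c_{i+2}),\ q_j:=T(y_j)]\big)$$
is satisfiable. □

*Proof of Proposition 2.* Take a gap $r$ that is minimal under inclusion. Subsets of models are models, so all non-isolated vertices are tuples of $r$. For each such vertex $v$, Lemma 2 and minimality give $Core(r\mid v)\Vdash Q$. Let $M_v$ be the set of at most $k$ tuples used by a valuation witnessing this, and let $T_v$ be the set of its non-isolated tuples. Then $T_v\neq\emptyset$, because $r$ is a gap. By Lemma 1, all members of $T_v$ have their neighborhood inside $N(v)$.

Choose $v$ with a minimal non-empty neighborhood, then $u\in N(v)$, and then $w$ with a minimal non-empty neighborhood inside $N(u)$. All members of $T_v$ have neighborhood $N(v)$, and all members of $T_w$ have neighborhood $N(w)$.

If $v$ and $w$ are adjacent, take the instance $M_v\cup M_w$. Its edges form a complete bipartite graph between $T_v$ and $T_w$, so it has two repairs.

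Otherwise, note that $u\in N(v)\setminus N(w)$, because $u\notin N(u)$. By minimality of $N(v)$, there is some $z\in N(w)\setminus N(v)$, and $z$ is adjacent to $u$. Take the instance $M_v\cup M_w\cup\{u,z\}$. Its edges join $T_v$ to $u$, $u$ to $z$, and $z$ to $T_w$, so it has three repairs.

In both cases every repair contains $M_v$ or $M_w$, and every tuple in the new core lies in $Core(r)$. So the new instance is a gap. □

*Proof of Proposition 3.* For an atom $F$, let $Y_F$ be the closure of $key(F)\cup\bar x$ under the dependencies of the other atoms.

Suppose $vars(F)\not\subseteq Y_F$. Take two valuations that agree exactly on $Y_F$, and form the union of the two images of $Q$. The two images of $F$ conflict. The two images of any other atom are equal or have different keys. So there are two repairs, both returning the common answer tuple, while the core has no tuple in the table of $F$. This is a gap.

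Conversely, take a simple gap with distinguished atom $p$, and let $\theta$ and $\theta'$ be valuations for the cases $p$ and $\neg p$. A repair chooses one tuple for each table and key value, independently. So apart from core tuples, the two conditional cores contain only tuples with the table and key of $p$. Both valuations must use such a tuple, necessarily for the same atom $F$. Hence $\theta(F)=p\ne\theta'(F)$, the valuations agree on $key(F)\cup\bar x$, and they map all other atoms into the core. The core satisfies the keys, so they agree on $Y_F$. Thus $vars(F)\not\subseteq Y_F$. □

*Proof of Theorem 4.* It is undecidable whether a deterministic two-counter machine, started in $(q_0,0,0)$, reaches its halting state $q_h\ne q_0$ (Minsky, 1967).

*Steps.* A *step* is a tuple $e=(q,x_1,x_2,q',x_1',x_2')$ of domain values. Its *ends* are $(q,x_1,x_2)$ and $(q',x_1',x_2')$. It is *legal* if the machine has a transition from $q$ to $q'$ on some counter $i$, the two entries for the other counter are equal, and the appropriate condition below holds.

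- For an increment, $x_i'\neq0$. The step then declares $x_i$ the predecessor of $x_i'$.
- For a decrement, $x_i\ne0$. The step then declares $x_i'$ the predecessor of $x_i$.
- For a successful zero test, $x_i=x_i'=0$.

Let $bad(e,f)$ say that $e$ is illegal, or that $e$ and $f$ declare different predecessors for the same value. This is a quantifier-free equality formula.

*Claim.* Suppose a set of steps has no bad pair and contains a chain, with consecutive steps sharing an end, from the end $(q_0,0,0)$ to an end with state $q_h$. Then the machine halts.

To see this, note that the predecessor is a partial function, undefined on $0$. Say that a value has *depth* $n$ if its $n$-th predecessor is $0$. If both counter entries at one end of a step have depths, so do those at the other end. Replacing the entries by their depths then gives a move of the machine. So the initial configuration is connected to a halting one by moves, taken in either direction. By determinism, the machine halts from one end of a move iff it halts from the other. This proves the claim.

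*Constraints and query.* We use tables $S(i,e)$ and $Log(i,e)$. One constraint is $S(i,e)\to Log(i,e)$. The other forbids $S(0,e)\wedge S(1,f)$ when $e$ and $f$ share an end. Call $S(0,e)$ *marked* if $e$ has the end $(q_0,0,0)$, and call $S(1,e)$ *marked* if $e$ has an end with state $q_h$. The query $Q$ says that $S$ has a marked tuple, or that there are tuples $Log(i,e)$ and $Log(j,f)$ with $bad(e,f)$.

*Dalal repairs.* Call an $S$-tuple of $r$ *logged* if its $Log$ copy is in $r$. Let $H$ be the bipartite graph of denial conflicts among the logged tuples. Any consistent instance makes a separate change for each unlogged tuple, and also deletes a vertex cover of $H$. Deleting the unlogged tuples and a minimum vertex cover attains this bound. So every Dalal repair keeps all $Log$ tuples of $r$ and a maximum independent set of $H$. Conversely, those $Log$ tuples together with any maximum independent set form a Dalal repair.

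(I) *Suppose the machine halts*, with moves $e_1,\dots,e_n$. Let $r$ contain $S(i,e_j)$ and $Log(i,e_j)$ for $i\in\{0,1\}$ and all $j$. A maximum independent set has size $n$ and contains one tuple for each $j$. Consecutive moves share an end, so all its tuples have the same $i$. Hence there are two Dalal repairs, each with a marked tuple. The core has no $S$-tuple and no bad pair, so $r$ is a gap.

(II) *Suppose the machine does not halt*, and $Q$ is not true on the Dalal core of $r$. Then $Log$ has no bad pair in $r$, and no marked tuple lies in all maximum independent sets of $H$. By the claim, each component of $H$ has marked tuples on at most one side.

Fix a component and one of its sides, and let $I,J$ be maximum independent sets of the component. Take $I\cap J$ on the fixed side and $I\cup J$ on the other. This set is independent, and so is the set with the roles of the sides exchanged. Their sizes add up to $|I|+|J|$, so both are maximum. By iteration, some maximum independent set contains, on the fixed side, only vertices that lie in all maximum independent sets.

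Choose such a set for the marked side of each component. This gives a Dalal repair that falsifies $Q$. So there is no gap. □

*Proof of Lemma 3.* The repairs are the maximal consistent subsets of $r$. If a table is empty, $Q_0$ fails in all of them. If distinct $u,v$ in one table have no $w$, then these two tuples form a repair, and it falsifies $Q_0$.

Conversely, let $r$ be closed with both tables non-empty. A consistent subset of one table has at most two tuples. If it has two, closedness provides a tuple of the other table that can be added. If it has fewer, any tuple of the other table can be added. So every repair meets both tables. □

*Proof of Theorem 5.* A *domino system* is a finite set $T$ of tiles with relations $H,V\subseteq T^2$. A *periodic tiling* is a map $\mathbb Z_n^2\to T$, for some $n\geq 1$, in which horizontally consecutive tiles are in $H$ and vertically consecutive tiles are in $V$. Whether one exists is undecidable (Gurevich and Koryakov, 1972).

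*Grids.* A *cell* is a tuple $c=(x,x_{\rm e},x_{\rm n},x_{\rm ne},t)$ of domain values. Define three relations on cells:

- $c\rhd_1c'$ iff $c'=c$;
- $c\rhd_2c'$ iff $x'=x_{\rm e}$, $x'_{\rm n}=x_{\rm ne}$ and $(t,t')\in H$;
- $c\rhd_4c'$ iff $x'=x_{\rm n}$, $x'_{\rm e}=x_{\rm ne}$ and $(t,t')\in V$.

Two cells *agree* if they are equal or have different first entries. A *grid* is a finite non-empty set of pairwise agreeing cells in which every cell has a $\rhd_2$-successor and a $\rhd_4$-successor.

A periodic tiling gives a grid, with one cell per point of the torus. Conversely, in a grid the two successors are unique, so they define functions $g$ and $h$. Both $g(h(c))$ and $h(g(c))$ have first entry $x_{\rm ne}$, so $g$ and $h$ commute. Choose $n\ge1$ with $g^{2n}=g^n$ and $h^{2n}=h^n$, and fix a cell $c$. The tiles of the cells $g^{n+i}h^{n+j}(c)$ form a periodic tiling.

*The formula $\alpha$.* For $i,k\in\mathbb Z_7$, write $i\to k$ if $k-i\in\{1,2,4\}$. For $i\neq k$, exactly one of $i\to k$ and $k\to i$ holds. Every residue is a difference of two members of $\{1,2,4\}$, so any two elements have a common $\to$-successor.

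A tuple has the form $u=(\sigma_u,j_u,b_u,c_u)$. We call $\sigma_u$ its *color* and $c_u$ its *cell*. Let $\alpha(u,v,w)$ be the conjunction of the following conditions.

1. The three colors lie in $\mathbb Z_7$, with $\sigma_u\to\sigma_w$ and $\sigma_v\to\sigma_w$.
2. We have $j_w\in\{1,\dots,8\}$, and exactly one of $u,v$ has the value $b_w$ in position $j_w$.
3. The cells $c_u$ and $c_v$ agree.
4. For $d\in\{1,2,4\}$: if $\sigma_v-\sigma_u=d$ then $c_u\rhd_dc_w$, and if $\sigma_u-\sigma_v=d$ then $c_v\rhd_dc_w$.

This is a quantifier-free equality formula, symmetric in $u$ and $v$. We show that $Q_0$ has a gap under $IC_\alpha$ iff a grid exists.

(I) *A grid gives a gap.* Let $\Gamma$ be a grid, and let $A$ consist of $0,\dots,8$ and all values in $\Gamma$. Let both tables be $\mathbb Z_7\times\{1,\dots,8\}\times A\times\Gamma$.

Given $u\ne v$, choose a common successor $\sigma_w$ of their colors. Let $j_w$ be a position in which they differ, and let $b_w$ be the value of $u$ there. At most one requirement in condition 4 applies, and $\Gamma$ has a cell $c_w$ that meets it. So the instance is closed, and $Q_0$ holds in all repairs.

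Every tuple is missing from any repair that contains two other tuples of its table, and such repairs exist. So the core contains no tuple, and the instance is a gap.

(II) *A gap gives a grid.* Let $r$ be a gap. By Lemma 3, it is closed and both tables are non-empty.

Suppose one table has a single tuple $w$. Condition 2 cannot hold with the same $w$ for all three pairs among three tuples. So the other table has at most two tuples, and closedness makes $r$ consistent. This is impossible for a gap. Hence both tables have at least two tuples.

Let $X$ and $Y$ be the sets of colors in the two tables. By condition 1 they lie in $\mathbb Z_7$, and any one or two colors in either set have a common successor in the other.

Let $i\in X$, and let $K\neq\emptyset$ be the set of its successors in $Y$. Suppose $|K|\le2$. Then the members of $K$ have a common successor $i'\in X$. In turn, $i$ and $i'$ have a common successor $k\in Y$, which lies in $K$. This gives $k\to i'\to k$, which is impossible. So $|K|=3$, and in particular $i+1\in Y$. By symmetry $i+2\in X$. It follows that $X=Y=\mathbb Z_7$.

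Therefore, for every tuple $u$ and every $d\in\{1,2,4\}$, the table of $u$ has a tuple of color $\sigma_u+d$. By closedness and condition 4, the other table has a tuple $w$ with $c_u\rhd_dc_w$. The case $d=1$ shows that both tables have the same set of cells. By condition 3 and the cases $d=2$ and $d=4$, this set is a grid.

*The well-founded interpretation.* Every ground constraint has the form $\neg p_1\vee\neg p_2\vee\neg p_3$ with three distinct atoms. So the tuples in the core are those that occur in no violation. The stabilizing rules of ABC (Section 10.3) move one or two of these literals, complemented, into the body.

For $p\notin r$, the atom $p'$ is unfounded, and so $(\neg p)'$ is true. If $p_1\in r$ occurs in no violation, then every ground constraint on $p_1$ contains such a $p$. Each rule for $(\neg p_1)'$ thus has a false body or another true head atom. So $(\neg p_1)'$ is false and $p_1'$ is true.

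Nothing else is derived, because every repair gives an answer set. Each deletion in a repair is forced by a rule $(\neg p_1)'\leftarrow p_2',p_3'$ on two kept tuples. □

*Proof of Proposition 4.* Let $r$ be a gap. We may discard the tuples that are inconsistent on their own. A *conflict* is a minimal inconsistent set of tuples, and it has at most $m$ members. The tuples in the core are those in no conflict. Let $S$ be the set of tuples of $r$ that by themselves make $Q$ true. Each lies in a conflict, and every repair meets $S$.

If a conflict contains two members of $S$, then it is itself a gap, since each of its repairs omits just one tuple.

Otherwise, choose a minimal $U\subseteq r\setminus S$ such that every $s\in S$ belongs to a conflict inside $U\cup\{s\}$. If $U$ were consistent, a repair containing it would avoid $S$. So $U$ contains a conflict $E$. By minimality, for each $u\in E$ there is an $s_u\in S$ such that every conflict through $s_u$ inside $U\cup\{s_u\}$ contains $u$. Choose one such conflict $E_u$.

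Let $r_1=\bigcup_{u\in E}E_u$. It has at most $m^2$ tuples, and its core avoids $S$. A repair of $r_1$ that avoids $S$ lies inside $U$ and cannot be extended by any $s_u$. It therefore contains every $u\in E$, which is impossible. So $r_1$ is a gap. The declared domain can be shrunk as in Theorem 2, and decidability follows as in Theorem 3(a). □
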